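# Pseudo-derandomizing approximation by rounding and selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oliveira and Santhanam [OS18] proved that every polynomial-time randomized approximation scheme has a sub-exponential time pseudo-deterministic simulation that succeeds infinitely often over any samplable input distribution. Their proof rests on the uniform hardness-randomness tradeoff of Trevisan and Vadhan.

We give an elementary, self-contained proof. It uses no arithmetization, self-reducibility, hardness amplification, combinatorial designs or hybrid argument. We round an estimate to a grid whose offset is hard to guess. If no such offset exists, then a certificate for a canonical sample of random strings can be guessed and recognized. The proof relativizes.

## 1 Introduction

### 1.1 Context and Motivation

Two runs of a randomized approximation algorithm will usually return different numbers. An algorithm is *pseudo-deterministic* [GG11] if almost all of its runs on a given input return the same answer. This note concerns the main result of [OS18], on pseudo-deterministic approximation. (That paper also has separate results on learning and canonization.) Precise definitions are in Section 2.

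**Theorem 1** (Unconditional pseudo-derandomization [OS18, Theorems 4 and 32])**.** *Suppose that $f\colon\{0,1\}^*\to\mathbb N$ has a polynomial-time (resp. fully polynomial-time) randomized approximation scheme. Let $\mathfrak D$ be polynomial-time samplable and let $\delta>0$. Then $f$ has a pseudo-deterministic (resp. fully pseudo-deterministic) approximation scheme that runs in time $O(2^{n^\delta})$ and succeeds infinitely often over $\mathfrak D$.*

The proof in [OS18] takes the median of the given scheme over the outputs of a pseudorandom generator. If this fails, a theorem of Trevisan and Vadhan [TV07] gives $\mathsf{PSPACE}=\mathsf{BPP}$, and the true median can be computed. Most of the difficulty lies in that theorem, which combines four tools:

- a $\mathsf{PSPACE}$-complete problem with downward and random self-reductions, obtained from the arithmetization behind $\mathsf{IP}=\mathsf{PSPACE}$;
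- worst-case to average-case hardness amplification;
- the Nisan–Wigderson generator and its reconstruction procedure [NW94];
- the bootstrapping argument of Impagliazzo and Wigderson [IW01].

The closely related results in [OS17] and [LOS21, Appendix A] rely on the same theorem, and we know of no earlier proof that avoids this machinery. The proof below uses none of the four tools. It imports only Hoeffding's inequality and Chebyshev's bound on the number of primes.

### 1.2 Pseudoderandomization by rounding and selection

Approximating $f(x)$ reduces to estimating an expectation $\mu(x)$. Rounding the estimate to a grid gives a fixed answer unless $\mu(x)$ is very close to a grid point. We shift the grid by an offset of about $\log^2 n$ bits, computed from the input length $n$. If rounding fails on a noticeable fraction of inputs, then sampling inputs reveals a short list that contains the offset. So an offset that cannot be listed proves the theorem (Lemma 2).

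Suppose instead that all such offsets can be listed. Fingerprinting then lets us list much longer strings (Lemma 3). Any string outside the range of a certain circuit supplies random strings over which the median is accurate for every input (Lemma 4). One such string has a certificate that can be picked out of any list containing it (Lemma 5). We list this certificate, pick it out, and take the median.

**Related work.** Rounding with a *random* offset goes back to Saks and Zhou [SZ99], and is used for relaxed forms of pseudo-determinism in [DPV18, GL19, Gol19]. Strings that are hard to guess are studied in connection with pseudo-determinism in [LOS21, LORS24]. Removing advice by identifying the honest member of a list appears in [TV07], and was developed into the theory of selectors by Hirahara [Hir15]. Lemma 3 uses the fingerprints of [KR87].

Lemma 4 is a special case of a reduction of Korten [Kor21], for which we give a direct proof using a translation in the style of [Lau83]. Lemma 5 and the idea of its proof are due to Li [Li24], building on [CHR24, Kor21, Jeř04] and the tree of [GGM86]. We prove both in full. The contribution of this note is the win-win argument of Lemmas 2 and 3, which allows these elementary facts to replace the hardness-randomness tradeoff.

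## 2 Preliminaries

All assertions concern sufficiently long inputs. We write $\|t\|$ for the distance from a real number $t$ to the nearest integer. We use two standard facts.

- *Hoeffding's inequality.* The average of $N$ independent copies of a random variable with values in $[-B,B]$ is at distance at least $\gamma$ from its expectation with probability at most $2\exp(-N\gamma^2/(2B^2))$.
- *Chebyshev's bound.* There are $\Omega(N/\log N)$ primes below $N$.

### 2.1 Approximation

An *$\varepsilon$-approximation* of $f(x)$ is an integer $v$ with $|v-f(x)|\le\varepsilon f(x)$. The function $f$ has a *polynomial-time randomized approximation scheme* (PRAS) if for each rational $\varepsilon>0$ some probabilistic polynomial-time machine outputs an $\varepsilon$-approximation with probability $1-2^{-\Omega(n)}$, where $n=|x|$. In a *fully* polynomial-time scheme (FPRAS), a single machine receives $\varepsilon$ as input and runs in time $\mathrm{poly}(n,1/\varepsilon)$.

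A sequence $\mathfrak D=\{\mathcal D_n\}$ of distributions on $\{0,1\}^n$ is *samplable* if a probabilistic polynomial-time machine samples $\mathcal D_n$ on input $1^n$.

An algorithm *solves $x$ with accuracy $\varepsilon$* if it outputs one fixed $\varepsilon$-approximation of $f(x)$ with probability at least $1-2^{-n}$. It *succeeds infinitely often over $\mathfrak D$* if, along an infinite set of lengths $n$, it solves $x\sim\mathcal D_n$ with probability $1-n^{-\omega(1)}$. If it does not succeed in this sense, then there is an integer $b$ such that

$$\Pr_{x\sim\mathcal D_n}[x\text{ is not solved}]\ge n^{-b}\qquad\text{for all large }n. \tag{1}$$

Indeed, otherwise we could choose $n_1<n_2<\cdots$ with failure probability below $n_b^{-b}$ at length $n_b$.

The pseudo-deterministic scheme in Theorem 1 (an i.o.PDAS in [OS18]) consists of one such algorithm for each rational $\varepsilon>0$. The fully pseudo-deterministic scheme (i.o.FPDAS) is a single algorithm that receives $\varepsilon$. The dependence of its running time on $\varepsilon$ is implicit in [OS18], and we make it explicit in Section 3.4.

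**Standing notation.** Let $\varepsilon\le1$ be a positive rational constant. If $f$ has an FPRAS, we also allow $\varepsilon=n^{-c}$ for a fixed integer $c\geq 1$. Put $\eta=\varepsilon/20$. Let $M(x,r)$ be the output of the given scheme with accuracy $\eta$ and random string $r$. For some polynomial $m=m(n)$, we may assume that $r\in\{0,1\}^m$ and $0\le M(x,r)<2^m$.

### 2.2 Listable functions

Write $\lambda=|z|$. An *$\mathsf{EXP}$-function* is a map $F\colon\{0,1\}^*\to\mathbb N$ such that $F(z)$ has $\mathrm{poly}(\lambda)$ bits and is computable in deterministic time $2^{\mathrm{poly}(\lambda)}$. It is *short* if $F(z)<2^{\lambda^2}$.

We call $F$ *listable* if a randomized algorithm, given $z$, runs in time $2^{O(\lambda^2)}$ and prints a list of $2^{O(\lambda)}$ integers that contains $F(z)$ with probability at least $1/2$. By merging $2^\lambda$ independent lists, we may assume that the failure probability is at most $2^{-2^\lambda}$.

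## 3 Pseudo-derandomizing approximation

### 3.1 Rounding with an unlistable offset

**Lemma 2** (Pseudo-derandomization from an unlistable function)**.** *Suppose that some short $\mathsf{EXP}$-function $F$ is not listable. Then there is an algorithm with accuracy $\varepsilon$ that runs in time $2^{\mathrm{polylog}(n)}$ and succeeds infinitely often over every samplable $\mathfrak D$.*

*Proof.* Define

$$L(v)=\log_{1+\eta}\max(v,1/4),\qquad \mu(x)=\mathbb E_r\big[\lfloor L(M(x,r))\rfloor\big].$$

The integer $\lfloor L(M(x,r))\rfloor$ is computable in polynomial time and has absolute value at most $\mathrm{poly}(n)$. It is within $3$ of $L(f(x))$ whenever $M$ is correct, since $1-\eta\ge(1+\eta)^{-2}$. As $M$ errs with probability $2^{-\Omega(n)}$, we get $|\mu(x)-L(f(x))|\le3+o(1)$.

Let $1z$ be the binary expansion of $n$, and put $\lambda=|z|$, $K=2^{\lambda^2}$ and $\alpha=F(z)/K\in[0,1)$.

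**Algorithm $A$.** Input: $x\in\{0,1\}^n$.

1. Average $K^2\,\mathrm{poly}(n)$ samples to obtain an estimate $\hat\mu$ such that $|\hat\mu-\mu(x)|<1/K$, except with probability $2^{-n}$.
2. Compute $j=\lfloor\hat\mu-\alpha\rfloor$ and output the integer nearest to $(1+\eta)^j$, breaking ties downward.

The running time is $2^{\mathrm{polylog}(n)}$. Suppose that Step 1 succeeds. Then $|j-L(f(x))|\le6$, so $(1+\eta)^j$ is within a factor $1\pm\varepsilon/2$ of $\max(f(x),1/4)$. If $f(x)=0$, the output is $0$. Otherwise rounding at most doubles the distance to the integer $f(x)$. In both cases the output is an $\varepsilon$-approximation.

Call $x$ *critical* if $\|\mu(x)-\alpha\|<1/K$. If $x$ is not critical, every successful estimate gives the same $j$, and so $A$ solves $x$.

Suppose that $A$ does not succeed infinitely often over some samplable $\mathfrak D$. By (1), $x\sim\mathcal D_n$ is critical with probability at least $n^{-b}$ for all large $n$. We use this to list $F$. Given $z$, let $n$ have binary expansion $1z$, and draw $n^{b+1}$ inputs from $\mathcal D_n$. For each one, run Step 1 and print every $a\in\{0,\dots,K-1\}$ with

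$$\|\hat\mu-a/K\|<2/K.$$

Each input contributes at most four integers. Since $n<2^{\lambda+1}$, the list has size $2^{O(\lambda)}$ and takes time $2^{O(\lambda^2)}$ to produce. Except with probability $e^{-n}+2^{-n}$, some input is critical and the estimate for the first such input succeeds. In that case $F(z)$ is printed. Thus $F$ is listable, a contradiction. □

### 3.2 From short values to long values

**Lemma 3** (Listing long values)**.** *If every short $\mathsf{EXP}$-function is listable, then every $\mathsf{EXP}$-function is listable.*

*Proof.* We show by induction on $e\ge2$ that every $\mathsf{EXP}$-function with $F(z)<2^{\lambda^e}$ is listable. The case $e=2$ is the hypothesis.

Suppose that $F(z)<2^{\lambda^{e+1}}$. Write $F(z)$ in base $2^{\lambda^2}$, with digits $d_0,\dots,d_{t-1}$, where $t=\lambda^{e-1}$. Consider the two $\mathsf{EXP}$-functions

$$(z,i)\mapsto d_i\qquad\text{and}\qquad H(z,p)=\sum_{i<t}(d_i\bmod p)\,p^i\quad(p\ge2).$$

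Here integers are written in binary, pairs are encoded with linear overhead, and malformed arguments have value $0$. The first function is short, and hence listable. The second is listable by induction, since

$$H(z,p)<p^t\le2^{|p|\lambda^{e-1}}\le2^{|(z,p)|^e}.$$

Given $z$, obtain a list $\Lambda_i$ for each digit $d_i$, discarding entries outside $[0,2^{\lambda^2})$. There are $2^{O(\lambda)}$ nonzero differences between entries of the same list, and each has at most $\lambda^2$ prime factors. By Chebyshev's bound, some prime $p\le2^{O(\lambda)}$ divides none of them. Find one by exhaustive search. An element of $\Lambda_i$ is now determined by its residue modulo $p$.

Next obtain a list for $H(z,p)$. Each entry proposes a residue for every digit, and so determines at most one element of $\Lambda_0\times\dots\times\Lambda_{t-1}$. Print the integers that have these digit sequences.

All $t+1$ calls have arguments of length between $\lambda$ and $O(\lambda)$. Hence we print $2^{O(\lambda)}$ integers in time $2^{O(\lambda^2)}$. Except with probability $(t+1)2^{-2^\lambda}$, all calls succeed and $F(z)$ is printed. □

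### 3.3 Selecting a canonical sample

Call a sequence $r_1,\dots,r_k\in\{0,1\}^m$ a *good sample* if, for every $x\in\{0,1\}^n$, the median of the values $M(x,r_i)$ is an $\eta$-approximation of $f(x)$. The next proof shows that extra bits can be hidden in any sample that is not good.

**Lemma 4** (Good samples from range avoidance, cf. [Kor21])**.** *In time $\mathrm{poly}(n)$ one can construct an odd integer $k$ and a circuit $C_n\colon\{0,1\}^\ell\to\{0,1\}^{\ell+1}$ such that the first $km$ bits of any string outside the range of $C_n$ form a good sample.*

*Proof.* Put $h=n+3m+1$ and $k=2h-1$. The input of $C_n$ consists of $x\in\{0,1\}^n$, two $m$-bit integers $a,b$, and strings $u,s_1,\dots,s_k\in\{0,1\}^m$. Thus $\ell=km+h-1$. Let $B=\{r:M(x,r)\notin[a,b]\}$. For $i=1,\dots,k$, the circuit does the following.

- If $s_i\in B$, it sets $r_i=s_i$ and records the bit $0$.
- Otherwise, if $s_i\oplus u\in B$, it sets $r_i=s_i\oplus u$ and records the bit $1$.
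- Otherwise, it sets $r_i=s_i$ and records nothing.

It outputs $r_1,\dots,r_k$ followed by the recorded bits, truncated or padded with zeros to length $h$.

Suppose that $r_1,\dots,r_k$ is not good, and let $\beta\in\{0,1\}^h$ be arbitrary. We show that $(r_1,\dots,r_k,\beta)$ is in the range. Choose $x$ on which the median is wrong, and let $[a,b]$ be the interval of $m$-bit $\eta$-approximations of $f(x)$. Then at least $h$ of the $r_i$ lie in $B$.

The density of $B$ is $2^{-\Omega(n)}<1/k$. By a union bound, some $u$ satisfies $r_i\oplus u\notin B$ for all $i$. For $j=1,\dots,h$, take the $j$-th index $i$ with $r_i\in B$, and set $s_i=r_i\oplus u$ if $\beta_j=1$. In all other cases set $s_i=r_i$. On this input the circuit recovers every $r_i$, and its first $h$ recorded bits are $\beta$. □

**Lemma 5** (Selecting a canonical non-output [Li24])**.** *For every circuit $C\colon\{0,1\}^\ell\to\{0,1\}^{\ell+1}$ there are a string $y_C$ outside its range and a certificate $W(C)$ of length $\mathrm{poly}(\ell)$ such that:*

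1. *$W(C)$ is computable from $C$ in time $2^{O(\ell)}\mathrm{poly}(|C|)$.*
2. *A deterministic polynomial-time algorithm, given $C$ and any list containing $W(C)$, outputs $y_C$.*

*Proof.* Define $G_j\colon\{0,1\}^\ell\to\{0,1\}^{\ell+j}$ by $G_0(a)=a$ and

$$G_{j+1}(a')=G_j(a)\,\beta,\qquad\text{where }C(a')=a\beta\text{ and }\beta\in\{0,1\}.$$

Put $G=G_\ell$, and regard its outputs as pairs of $\ell$-bit strings. Order strings lexicographically, and add a symbol $\bot$ smaller than all of them.

**The certificate.** Consider the binary tree whose nodes are the strings of length at most $2\ell$. Working upward, give each node $w$ a pair $P(w)$ and a label $v(w)$.

- At a leaf, $P(w)$ consists of the two halves of $w$.
- At an inner node, $P(w)=(v(w0),v(w1))$, except that $P(w)=(\bot,\bot)$ if $v(w0)=\bot$.
- The label $v(w)$ is the largest $a$ with $G(a)=P(w)$, or $\bot$ if there is none.

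Since $G$ is not onto, some leaf has label $\bot$. So do all its ancestors, including the root. Walk down from the root, always moving to the first child labelled $\bot$, until the current pair contains no $\bot$. This last pair $y$ belongs to a node labelled $\bot$, so $y$ is outside the range of $G$. Call the sequence of pairs seen on the walk the *true transcript*.

Let $(j,a)$ be lexicographically largest such that $0\le j\le\ell$ and $G_j(a)$ is a prefix of $y$. A choice with $j=0$ exists, and $j=\ell$ is impossible. Let $\beta$ be the bit of $y$ following this prefix, and put $y_C=a\beta$. If $C(a')=y_C$, then $(j+1,a')$ would be a larger choice. Hence $y_C$ is outside the range of $C$.

The certificate $W(C)$ consists of the true transcript and $(j,a)$. Exhaustive search computes it within the stated time.

**Comparing two transcripts.** A *transcript* is any sequence of at most $2\ell+1$ pairs in which the last pair consists of two $\ell$-bit strings, and every other pair has the form $(\bot,\bot)$ or $(a,\bot)$. It describes a walk from the root. Given two different transcripts, one of which is true, we show how to identify the false one in polynomial time.

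Neither is a prefix of the other. At their first difference, they make different claims about $P(w)$ for the same node $w$. We move this disagreement down the tree, maintaining two invariants: the claim of the true transcript is correct, and any claim containing $\bot$ is its transcript's own entry for $w$.

If $w$ is a leaf, we know $P(w)$ and are done. Otherwise let $i\in\{0,1\}$ be the first position where the claimed pairs differ. If $i=1$, their common first entry is not $\bot$, since otherwise both pairs would be $(\bot,\bot)$. Thus position $i$ gives two different proposals for the label $v(wi)$, and the true transcript's proposal is correct. Each proposal yields a claim about $P(wi)$.

- If the proposal is a string $a$, the claim is $G(a)$.
- If it is $\bot$, then it is the first $\bot$ in its pair. That transcript's walk therefore continues to $wi$, and the claim is its next pair.

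If the new claims differ, we continue at $wi$. If they agree, both equal $P(wi)$. The larger proposal is then a preimage of $P(wi)$ under $G$. Since $v(wi)$ is the largest preimage, the transcript with the smaller proposal is false. The comparison ends after at most $2\ell$ moves.

**Selection.** Given a list containing $W(C)$, discard the malformed entries. Repeatedly compare two different transcripts and eliminate the loser. (If neither is true, it does not matter which is eliminated.) The true transcript survives, and gives $y$. Among the pairs $(j,a)$ in the list, take the largest for which $G_j(a)$ is a prefix of $y$. This is the pair in $W(C)$, and it gives $y_C$. □

### 3.4 The win-win argument

**Theorem 6** (Dichotomy)**.** *Let $f$ and $\varepsilon$ be as in Section 2.1, and let $\delta>0$. There is an algorithm with accuracy $\varepsilon$ for which at least one of the following holds:*

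1. *It runs in time $2^{\mathrm{polylog}(n)}$ and succeeds infinitely often over every samplable $\mathfrak D$.*
2. *It runs in time $O(2^{n^\delta})$ and solves every sufficiently long input.*

*Proof.* If some short $\mathsf{EXP}$-function is not listable, Lemma 2 gives the first item. Otherwise every $\mathsf{EXP}$-function is listable, by Lemma 3.

Fix an integer $d>2/\delta$. Read a string $z$ as the binary expansion of an integer $n$, allowing leading zeros. Let $F(z)$ be $W(C_n)$, encoded as an integer, if $1\le n\le|z|^d$, and let $F(z)=0$ otherwise. By Lemmas 4 and 5, $F$ is an $\mathsf{EXP}$-function, so it is listable.

**Algorithm $A'$.** Input: $x\in\{0,1\}^n$.

1. Write $n$ as a string $z$ of length $\lambda=\lceil n^{1/d}\rceil$, and obtain a list for $F(z)$.
2. Apply the algorithm of Lemma 5 to $C_n$ and this list. Read the first $km$ bits of the result as $r_1,\dots,r_k$.
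3. Output the median of $M(x,r_1),\dots,M(x,r_k)$.

The running time is $2^{O(n^{2/d})}=O(2^{n^\delta})$. Except with probability $2^{-2^\lambda}\le2^{-n}$, the list contains $W(C_n)$. In that case Step 2 returns the fixed string $y_{C_n}$, which begins with a good sample by Lemma 4. Hence $A'$ solves $x$. □

*Proof of Theorem 1.* For a PRAS, apply Theorem 6 to each rational $\varepsilon\le1$. Either item gives the required algorithm.

For an FPRAS, fix any constant $c$. We construct a single algorithm that runs in time $O(2^{n^\delta})$ for all $\varepsilon\ge n^{-c}$, and in time $O(2^{(1/\varepsilon)^\delta})$ for all smaller $\varepsilon$. The same lengths and inputs will be good for every $\varepsilon$.

Running the FPRAS with accuracy $1/2$ shows that $f(x)<2^{n^a}$ for some integer constant $a$. Increase $c$, if necessary, to an integer larger than $a/\delta$. If $\varepsilon\ge n^{-c}$, run the algorithm of Theorem 6 with accuracy $n^{-c}$. Otherwise run the FPRAS $O(n)$ times with accuracy $2^{-n^a}$, and output the most frequent answer. The only integer approximation with this accuracy is $f(x)$ itself, so this solves every input. It takes time $2^{O(n^a)}=O(2^{(1/\varepsilon)^\delta})$. □

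The version in which $\varepsilon$ is sampled together with $x$, and $n$ includes $\lceil1/\varepsilon\rceil$ written in unary, follows by applying the FPRAS case to the function $(x,1^{\lceil1/\varepsilon\rceil})\mapsto f(x)$.

Since the permanent of a $(0,1)$-matrix has an FPRAS [JSV04], we also recover the application in [OS18].

**Corollary 7** (The permanent)**.** *For every $\delta>0$ and every samplable $\mathfrak D$, the conclusion of Theorem 1 holds for the $(0,1)$-Permanent with a fully pseudo-deterministic scheme.*

**Two remarks.** First, the proof uses $M$ and the sampler only as black boxes. Theorem 1 therefore holds relative to every oracle.

Second, the two proofs behave differently on the inputs for which Theorem 1 promises nothing. There the algorithm of [OS18] still has a canonical output, which may be inaccurate; this additional property is used in [LOS21]. Algorithm $A$ is still accurate on those inputs, but its output may vary between two values.

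## References

[CHR24] L. Chen, S. Hirahara, and H. Ren. Symmetric exponential time requires near-maximum circuit size. In *STOC*, 2024.

[DPV18] P. Dixon, A. Pavan, and N. V. Vinodchandran. On pseudodeterministic approximation algorithms. In *MFCS*, 2018.

[GG11] E. Gat and S. Goldwasser. Probabilistic search algorithms with unique answers and their cryptographic applications. ECCC TR11-136, 2011.

[GGM86] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 33(4), 1986.

[GL19] O. Grossman and Y. P. Liu. Reproducibility and pseudo-determinism in log-space. In *SODA*, 2019.

[Gol19] O. Goldreich. Multi-pseudodeterministic algorithms. ECCC TR19-012, 2019.

[Hir15] S. Hirahara. Identifying an honest $\mathsf{EXP}^{\mathsf{NP}}$ oracle among many. In *CCC*, 2015.

[IW01] R. Impagliazzo and A. Wigderson. Randomness vs time: derandomization under a uniform assumption. *Journal of Computer and System Sciences*, 63(4), 2001.

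[Jeř04] E. Jeřábek. Dual weak pigeonhole principle, Boolean complexity, and derandomization. *Annals of Pure and Applied Logic*, 129, 2004.

[JSV04] M. Jerrum, A. Sinclair, and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 51(4), 2004.

[Kor21] O. Korten. The hardest explicit construction. In *FOCS*, 2021. arXiv:2106.00875.

[KR87] R. M. Karp and M. O. Rabin. Efficient randomized pattern-matching algorithms. *IBM Journal of Research and Development*, 31(2), 1987.

[Lau83] C. Lautemann. BPP and the polynomial hierarchy. *Information Processing Letters*, 17(4), 1983.

[Li24] Z. Li. Symmetric exponential time requires near-maximum circuit size: simplified, truly uniform. In *STOC*, 2024. arXiv:2310.17762.

[LORS24] Z. Lu, I. C. Oliveira, H. Ren, and R. Santhanam. On the complexity of avoiding heavy elements. ECCC TR24-115, 2024.

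[LOS21] Z. Lu, I. C. Oliveira, and R. Santhanam. Pseudodeterministic algorithms and the structure of probabilistic time. In *STOC*, 2021. arXiv:2103.08539.

[NW94] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49(2), 1994.

[OS17] I. C. Oliveira and R. Santhanam. Pseudodeterministic constructions in subexponential time. In *STOC*, 2017.

[OS18] I. C. Oliveira and R. Santhanam. Pseudo-derandomizing learning and approximation. ECCC TR18-122, 2018.

[SZ99] M. Saks and S. Zhou. $\mathsf{BP_HSPACE}(S)\subseteq\mathsf{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*, 58(2), 1999.

[TV07] L. Trevisan and S. Vadhan. Pseudorandomness and average-case complexity via uniform reductions. *Computational Complexity*, 16(4), 2007.
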